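# The Exact Complexity of Quantifying over Optimum Answer Sets of Non-Ground Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer Set Programming with Quantifiers and weak constraints, ASP$^\omega$(Q), was proposed by Mazzotta, Ricca and Truszczyński as a language for optimization problems in the polynomial hierarchy (PH). Its programs have variables, but its known complexity bounds apply to ground programs. In this paper we determine the complexity of coherence and of brave reasoning for the non-ground language (normal rules with aggregates, without function symbols or arithmetic). We prove completeness for every fixed quantifier prefix and every way of assigning to each subprogram one of several bounds on its use of variables, including no bound at all. When predicate arities and the tuples of aggregates are bounded, weak constraints with long tuples move the problems to the PH relative to PP, and the quantifiers that follow the last such constraint no longer affect the complexity. When nothing is bounded and aggregates are non-recursive, coherence with $n$ alternating quantifiers is complete for $\mathrm{P^{NEXP}}$ if $n=1$, and for level $n$ of the weak exponential hierarchy if $n\ge2$.

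## 1 Introduction

Answer set programming (ASP) describes the solutions of a problem as the answer sets of a logic program (Gelfond and Lifschitz 1991). ASP(Q) adds quantifiers over answer sets and so reaches every level of the PH (Amendola et al. 2019). Mazzotta et al. (2024) added weak constraints, both inside the quantified subprograms and as a global ranking of solutions. For the resulting language, ASP$^\omega$(Q), they showed that coherence of existential programs with $n$ quantifiers is $\Sigma_n^p$-hard and lies in $\Sigma_{n+1}^p$. They also showed that brave reasoning is $\Delta_{n+1}^p$-complete when the quantifiers alternate and all weak constraints are global. Cuteri et al. (2026) obtained matching bounds for $n=2$.

These bounds concern ground programs, whereas the language is defined with variables. For weak constraints the difference matters in two ways. A weak constraint can have exponentially many violated instances even when all answer sets are small, so computing a cost becomes a counting problem. On the other hand, a cost has only polynomially many bits even when answer sets are exponentially large. A uniform shift of the ground bounds accounts for neither effect.

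In this paper, we classify both reasoning tasks for the non-ground language of Mazzotta et al. A *profile* fixes the quantifier prefix and says, separately for each subprogram, where the number of variables is bounded and whether aggregates may be recursive. One formula gives, for every profile, a class for which coherence is complete (Theorem 3). The class for brave reasoning is obtained from it (Theorem 4). The classification has three main consequences.

- For $n\ge2$, the upper bound $\Sigma_{n+1}^p$ extends to non-ground programs of bounded arity, provided that weak constraints have bounded tuples and that aggregates are non-recursive with boundedly many local variables. On this larger class the bound is tight for alternating prefixes.
- If weak constraints in such programs may have long tuples, the complexity is determined by the quantifiers that precede the last such constraint. If only the global weak constraints have long tuples, brave reasoning is $\mathrm{P^{NP^{PP}}}$-complete for every fixed $n$. Hardness holds with ground rules, predicates of arity at most one, unit weights and a single level.
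- For arbitrary programs without recursive aggregates and with $n$ alternating quantifiers, starting with $\exists$, coherence is $\mathrm{P^{NEXP}}$-complete for $n=1$ and $\Sigma_n^{\rm EXP}$-complete for $n\ge2$. Brave reasoning is $\mathrm P^{\Sigma_n^{\rm EXP}}$-complete.

The results from complexity theory that we use are collected in Appendix A.

## 2 Answer Set Programming

We use the syntax and semantics of Mazzotta et al. (2024).

*The Syntax of ASP.* A term is a variable or a constant. Constants are symbols or non-negative integers written in binary. There are no function symbols and no arithmetic. A standard literal is an atom $p(t_1,\dots,t_j)$ or its negation ${\sim}p(t_1,\dots,t_j)$.

An aggregate has the form $f\{e_1;\dots;e_j\}\prec t$, where $f$ is $\#count$ or $\#sum$, $\prec$ is a comparison, and the guard $t$ is a term. Each element $e_i$ has the form $\mathit{tuple}:\mathit{conj}$, with a tuple of terms and a conjunction of standard literals.

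A rule has at most one standard atom as its head and a conjunction of standard or aggregate literals as its body. A rule without a head is a constraint. A variable is *local* if it occurs only inside aggregate elements, and *global* otherwise. A weak constraint has the form
$$\leftarrow_w b_1,\dots,b_j\ [w@l,T],$$
with standard literals $b_i$, terms $w$ and $l$, and a tuple of terms $T$.

All programs are safe: every global variable occurs in a positive standard body literal, and every local variable occurs in a positive literal of its element. A program is *plain* if it has no weak constraints. An aggregate is *recursive* if one of its predicates equals or depends on the head predicate of its rule. A *stratified* program has no recursion through negation or aggregates.

*The Semantics of ASP.* An aggregate is evaluated on the set of ground tuples whose conditions hold. The function $\#count$ counts them, and $\#sum$ adds their first components. The reduct $P^I$ consists of the ground rules whose bodies are true in $I$, with the negative body literals deleted. A model $I$ of $P$ is an answer set if no proper subset of $I$ is a model of $P^I$.

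We use the following standard properties (see Faber et al. 2011; Lifschitz and Turner 1994).

- An answer set contains only ground instances of heads.
- Without recursive aggregates, a model $I$ is an answer set iff it is the least model of $P^I$ with the aggregates deleted.
- A stratified program without constraints has exactly one answer set, computed stratum by stratum.
- (Splitting.) If no head predicate of $Q$ occurs in $P$, the answer sets of $P\cup Q$ are those of the programs $Q\cup M$, where $M$ is an answer set of $P$ taken as a set of facts.

The violations of $I$ form the *set* of triples $(w,l,T)$, with $w$ and $l$ integers, that come from ground weak constraints whose bodies are true in $I$. The cost $c_l(I)$ at level $l$ is the sum of the weights $w$ of the violations with that level. The set $OptAS(P)$ of optimal answer sets is obtained by minimizing these costs lexicographically, from the highest level down.

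**Observation 1 (Costs are short).** Suppose that the weak constraints and all constants come from an input of size $N$. There are at most $N^{N+1}$ triples, and each weight is below $2^N$. Hence $c_l(I)<2^{3N^2}$. Let $l_0<l_1<\cdots$ be the integers in the input, and put
$$cost(I)=\sum_j c_{l_j}(I)\,2^{3N^2j}.$$
This number has $O(N^3)$ bits, and an answer set is optimal iff it minimizes $cost$.

## 3 Quantified Programs and Their Profiles

An ASP$^\omega$(Q) program has the form
$$\Pi=\Box_1P_1\cdots\Box_nP_n:C:C^w.\tag{1}$$
Here $n\ge1$, each $\Box_i$ is $\exists$ or $\forall$, and each $P_i$ is a program. The program $C$ is plain and stratified and may contain constraints. The set $C^w$ consists of *global* weak constraints over the Herbrand base of $P_1$. We also write $P_{n+1}$ for $C$.

Let $\mathit{fix}_P(M)$ contain the atoms of $M$ as facts, together with a constraint $\leftarrow a$ for every other atom $a$ in the Herbrand base of $P$. Put $P_1'=P_1$ and $P_{i+1}'=P_{i+1}\cup \mathit{fix}_{P_i'}(M_i)$. Let $Coh_i(\Pi,M_{i-1})$ be the statement
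$$\Box_iM_i\in OptAS(P_i')\ \cdots\ \Box_nM_n\in OptAS(P_n'):\quad P_{n+1}'\text{ has an answer set}.$$
The program $\Pi$ is *coherent* if $Coh_1(\Pi,\emptyset)$ holds.

If $\Box_1=\exists$, then $\Pi$ is *existential*. Its *quantified answer sets* are the sets $M\in OptAS(P_1)$ that satisfy $Coh_2(\Pi,M)$. The optimal ones minimize the cost given by the weak constraints of $P_1\cup C^w$. *Brave reasoning* asks whether a given ground atom belongs to some optimal quantified answer set.

*Ranks.* A rank is a member of the chain
$$1<2<3<\cdots<1^\#<2^\#<3^\#<\cdots,$$
where $j^\#+1=(j+1)^\#$. For a rank $j$, the symbols $\Delta_j,\Sigma_j,\Pi_j$ denote the classes $\Delta_j^p,\Sigma_j^p,\Pi_j^p$, with $\Delta_1=\mathrm P$. For a rank $j^\#$, they denote the same classes relative to a PP oracle, also written $\Delta_j^{\rm PP},\Sigma_j^{\rm PP},\Pi_j^{\rm PP}$. For example, $\Delta_2^{\rm PP}=\mathrm{P^{NP^{PP}}}$.

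We order the symbols by $\Delta_\alpha<\Sigma_\alpha,\Pi_\alpha<\Delta_\beta$ for $\alpha<\beta$. By Toda's theorem, this order implies inclusion of the classes. Polynomially bounded quantifiers act on the classes as follows:
$$\exists\Delta_\alpha=\exists\Sigma_\alpha=\Sigma_\alpha,\quad \exists\Pi_\alpha=\Sigma_{\alpha+1},\qquad \forall\Delta_\alpha=\forall\Pi_\alpha=\Pi_\alpha,\quad \forall\Sigma_\alpha=\Pi_{\alpha+1}.$$
As operations on symbols, both are monotone and satisfy $S\le\Box S$.

*Types.* Fix an integer $k\ge2$. We distinguish five types of rule sets. The class $\mathcal T_j$ in the last column will be the complexity of deciding whether a rule of type R$j$ fires.

| Type | Restriction | Rank | $\mathcal T_j$ |
|---|---|---|---|
| R1 | at most $k$ variables per rule | $1$ | P |
| R2 | at most $k$ variables per head, and at most $k$ local variables per aggregate element | $2$ | NP |
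| R3 | at most $k$ variables per head, and at most $k$ local variables in the tuple of each aggregate element | $3$ | $\Sigma_2^p$ |
| R4 | at most $k$ variables per head | $2^\#$ | $\mathrm{NP^{PP}}$ |
| R5 | none | $1$ | |

If R$j$ has rank $\rho$ and $j\le4$, then $\Delta_\rho=\mathrm P^{\mathcal T_j}$ and $\Pi_\rho=\forall\mathcal T_j$. The rank of R5 refers to an exponential scale. Programs of arity at most $k$ have type R4, and type R2 if they have no aggregates.

For sets of weak constraints we distinguish four types.

| Type | Restriction | Rank |
|---|---|---|
| W0 | no weak constraints | $0$ |
| W1 | at most $k$ variables per weak constraint | $1$ |
| W2 | at most $k$ variables in each $[w@l,T]$ | $2$ |
| W3 | none | $1^\#$ |

In both tables, each type includes those listed before it.

**Definition 1 (Profile).** A *profile* $\pi$ specifies:

- a prefix $\Box_1\cdots\Box_n$;
- for each $i\le n$, a rule type and a weak type for $P_i$, and whether $P_i$ may have recursive aggregates;
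- a rule type for $C$, and a weak type other than W0 for $C^w$.

A program (1) has profile $\pi$ if it obeys these restrictions. For $i\le n+1$, let $\rho_i$ be the rank of the rule type of $P_i$, increased by one if recursive aggregates are allowed. Let $\tau_i$ and $\tau_g$ be the ranks of the weak types of $P_i$ and $C^w$. A position $i\le n+1$ is *large* if its rule type is R5, and *small* otherwise. A profile is *small* if all its positions are small, and *large* otherwise.

Every ASP$^\omega$(Q) program has a profile, since R5 and W3 impose no restriction.

**Definition 2 (Class of a profile).** The *local classes* of $\pi$ are $L_{n+1}=\Delta_{\rho_{n+1}}$ and, for $i\le n$,
$$L_i=\begin{cases}\Box_i\Delta_{\rho_i}&\text{if }\tau_i=0,\\ \Delta_{\max(\rho_i,\tau_i)+1}&\text{otherwise.}\end{cases}$$
For a small profile, put
$$\mathcal K(\pi)=\max_{1\le i\le n+1}\ \Box_1\cdots\Box_{i-1}L_i.\tag{2}$$

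For a large profile, first form the *reduced profile*: delete the small positions $i\le n$, replace every nonzero $\tau_i$ by $1$, and give $C$ rank $1$. Evaluate (2) for the reduced profile. Then $\mathcal K(\pi)$ is obtained by the substitution
$$\Sigma_j\mapsto\Sigma_j^{\rm EXP},\qquad\Pi_j\mapsto\Pi_j^{\rm EXP},\qquad\Delta_1\mapsto\mathrm{EXP},\qquad\Delta_{j+1}\mapsto\mathrm P^{\Sigma_j^{\rm EXP}}\quad(j\ge1).$$

The maximum in (2) exists because each entry is a $\Delta$ symbol or has the polarity of the first quantifier.

**Example 1 (Computing the class).** Take the prefix $\exists\forall\exists\forall$, with rule type R2 everywhere, no recursive aggregates and no local weak constraints. Then $\mathcal K(\pi)=\Sigma_5^p$. Giving $P_2$ weak type W3 changes the class to $\exists\Delta_2^{\rm PP}=\Sigma_2^{\rm PP}$.

If instead $P_1$ and $P_3$ are made large, the reduced prefix is $\exists\exists$ and the class is NEXP. It becomes $\mathrm{P^{NEXP}}$ if $P_1$ may then have weak constraints, and $\Sigma_2^{\rm EXP}$ if $P_3$ may.

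## 4 Modeling examples

We give two encodings that will be used in the lower bounds. A bit string $z$ is represented by the set $\langle z\rangle$ that contains the propositional atom $z_i^b$ exactly when bit $i$ of $z$ is $b$. The program $guess(z)$ consists of the rules $z_i^b\leftarrow{\sim}z_i^{1-b}$. Its answer sets are exactly the sets $\langle z\rangle$. We use the facts $bit(0)$ and $bit(1)$, and write $bit(\vec V)$ for $bit(V_1),\dots,bit(V_m)$.

*Maximum model counting.* Let $G(z,v)$ be a CNF formula without tautological clauses, where $v=v_1\cdots v_m$ and $m\ge1$. The task is to choose $z$ so as to maximize the number $\#G(z)$ of strings $v$ that satisfy $G(z,v)$ (Fremont et al. 2017).

For a clause $\gamma$, let $F_\gamma$ be the conjunction of the atoms $z_i^0$ for $z_i\in\gamma$ and $z_i^1$ for $\neg z_i\in\gamma$. Let $t_i$ be $0$ if $v_i\in\gamma$, be $1$ if $\neg v_i\in\gamma$, and be the variable $V_i$ otherwise. The program $count(G)$ consists of the two $bit$ facts and, for each clause $\gamma$, the weak constraint
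$$\leftarrow_w F_\gamma,\ bit(\vec V_\gamma)\quad[1@1,t_1,\dots,t_m],$$
where $\vec V_\gamma$ lists the variables among the $t_i$.

**Lemma 1 (Correctness of $count$).** *The answer set of $count(G)\cup\langle z\rangle$ has cost $2^m-\#G(z)$ at level $1$.*

*Proof.* The weak constraint for $\gamma$ produces the triple $(1,1,v)$ iff $(z,v)$ falsifies $\gamma$. Violations form a set, so each $v$ that falsifies $G(z,v)$ is counted once. □

With binary predicates, a single weak constraint has the same effect. Use the ground rules $e_i(\gamma,b)\leftarrow F_\gamma$ for every value $b$ of $v_i$ that does not by itself satisfy $\gamma$, together with
$$\leftarrow_w e_1(U,V_1),\dots,e_m(U,V_m)\quad[1@1,V_1,\dots,V_m].\tag{3}$$

*A circuit in one rule body.* For $a,b\in\{0,1\}$ and $c=2a+b$, take the facts $\mathit{left}(c,a)$, $\mathit{right}(c,b)$ and $\mathit{out}(c,1-ab)$.

Let $D$ be a circuit of NAND gates. Give each wire $e$ its own variable $V_e$, except that a constant wire gets its value and the output gate gets the constant $1$. For each gate $g$ with inputs $e$ and $f$, the conjunction $body(D)$ contains
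$$\mathit{left}(U_g,V_e),\ \mathit{right}(U_g,V_f),\ \mathit{out}(U_g,V_g).$$
By induction on the gates, a Boolean assignment to the input variables extends to a true instance of $body(D)$ iff $D$ outputs $1$ on it.

To pass a string $\langle z\rangle$ to the circuit, we use the ground rules $in_i(b)\leftarrow z_i^b$ and the conjunction $in(\vec Z)$ of the atoms $in_i(Z_i)$. These supporting facts and rules are included wherever they are needed below.

## 5 Rewriting oracle computations into subprograms

In a relation $A(u,x)$, the string $u$ is the instance and $x$ consists of *short* strings, whose lengths are fixed polynomials in $|u|$. Every program in this section is computed from $u$ in polynomial time. It mentions the atoms for $x$ only in bodies, and its other predicates are fresh. In Lemmas 2–5, all predicates have arity at most two.

*Rewriting into plain subprograms.* Call a program *monotone* if it is plain, has no negation and no constraints, and its aggregates mention only predicates defined by facts. Once these aggregates are evaluated, it is a Horn program.

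**Lemma 2 (Monotone tests).** *Let $j\le4$ and $A\in\mathcal T_j$. There is a monotone program $test_A$ of type R$j$ such that the answer set of $test_A\cup\langle z\rangle$ contains $ok$ iff $A(u,z)$ holds.*

*Proof.* For $j=1$, take a NAND circuit for $A$ with $u$ built in. Constant wires become facts. A gate $g$ with inputs $e,f$ becomes the three rules
$$g^1\leftarrow e^0,\qquad g^1\leftarrow f^0,\qquad g^0\leftarrow e^1,f^1.$$
Add $ok\leftarrow g^1$ for the output gate $g$.

For $j=2,3,4$, we can compute a circuit $D$ such that $A(u,z)$ is equivalent to, respectively,
$$\exists y\,D(z,y),\qquad\exists y\,\neg\exists v\,D(z,y,v),\qquad\exists y\ |\{v:D(z,y,v)\}|=2^t.$$
The third form follows from Lemma A.1 and fact (c) of the appendix. The corresponding rules are
$$\begin{aligned}
ok&\leftarrow in(\vec Z),\,bit(\vec Y),\,body(D),\\
ok&\leftarrow in(\vec Z),\,bit(\vec Y),\,\#count\{0:bit(\vec V),body(D)\}=0,\\
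ok&\leftarrow in(\vec Z),\,bit(\vec Y),\,\#count\{\vec V:bit(\vec V),body(D)\}=2^t.
\end{aligned}$$
They are safe and have types R2, R3 and R4. Their correctness follows from that of $body(D)$. □

**Lemma 3 (Stratified evaluation).** *Let R$j$, with $j\le4$, have rank $\rho$, and let $A\in\Delta_\rho$. There is a plain stratified program $eval_A$ of type R$j$, without constraints, such that the answer set of $eval_A\cup\langle x\rangle$ contains $ok$ iff $A(u,x)$ holds.*

*Proof.* Since $\Delta_\rho=\mathrm P^{\mathcal T_j}$, we can compute from $u$ a circuit for $A$ made of NAND gates and oracle gates for a fixed set in $\mathcal T_j$. For each gate $g$, take a fresh copy of the program of Lemma 2 that reads the inputs of $g$. Rename its atom $ok$ to $g^1$ and add $g^0\leftarrow{\sim}g^1$. Finally, derive $ok$ from $g^1$ for the output gate $g$. A topological order of the gates gives a stratification, and correctness follows by induction along it. □

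The next construction uses saturation (Eiter and Gottlob 1995). Aggregates take the place of disjunction, as in the work of Faber et al. (2011).

**Lemma 4 (Filters).** *Consider a small position $i\le n$, and let $A\in\Sigma_{\rho_i}$. There is a plain program $\mathit{filter}_A$, allowed at that position, such that $\mathit{filter}_A\cup\langle x\rangle$ has an answer set iff $A(u,x)$ holds.*

*Proof.* If recursive aggregates are forbidden, write $A=\exists y\,B$ with $B\in\Delta_{\rho_i}$. By splitting, the program $guess(y)\cup eval_B\cup\{\leftarrow{\sim}ok\}$ is as required.

Suppose they are allowed, and let the rule type be R$j$. Then $A=\exists y\forall z\,B$ with $B\in\mathcal T_j$. Take $guess(y)\cup test_B\cup\{\leftarrow{\sim}ok\}$ and add, for every bit position $r$ of $z$ and every $b\in\{0,1\}$, the rule
$$z_r^b\leftarrow\#count\{0:{\sim}z_r^{1-b};\ 0:ok\}\ge1.\tag{4}$$
The body of (4) holds iff $z_r^{1-b}$ is false or $ok$ is true.

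By splitting, we may fix $\langle x\rangle$ and $\langle y\rangle$ as facts. An answer set, and every model of its reduct contained in it, interprets the fact-defined predicates exactly by their facts. We can therefore treat $test_B\cup\langle x\rangle\cup\langle y\rangle$ as a Horn program $H$. Let $\mathcal Z$ be the set of all atoms $z_r^b$. We show that an answer set exists iff $B$ holds for all $z$.

Let $I$ be an answer set. It contains $ok$, and so it contains $\mathcal Z$. If $B$ fails for some $z$, then the least model of $H\cup\langle z\rangle$ is contained in $I$, omits $ok$, and satisfies (4). It is a smaller model of the reduct, which is a contradiction.

Conversely, suppose that $B$ holds for all $z$, and let $I$ be the least model of $H\cup\mathcal Z$. It contains $ok$ and is a model of the program. Any model $J\subseteq I$ of the reduct satisfies $H$ and all rules (4). By (4), $J$ contains some set $\langle z\rangle$. Hence it contains $ok$, and then all of $\mathcal Z$. Thus $J=I$. □

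*Rewriting into subprograms with weak constraints.* We follow Krentel (1988; 1992). Consider a polynomial-time machine with oracle $O$, run on $(u,x)$. We may assume that it is clocked and asks exactly $q=q(|u|)$ queries, whatever answers it receives.

Call $a\in\{0,1\}^q$ *sound* if, in the run with answer sequence $a$, every query answered $1$ belongs to $O$. The true answer sequence is sound. A lexicographically larger sequence first differs from it by answering $1$ to a query outside $O$. Hence the true sequence is the lexicographically greatest sound one.

Let $Base$ be $guess(a)$ together with a ground monotone program, from Lemma 2, that derives $yes$ iff the run with answers $a$ accepts. Let
$$lex(a)=\{\leftarrow_w a_r^0\ [1@(q-r+1)]\ :\ 1\le r\le q\}.$$
These weak constraints prefer lexicographically greater strings $a$.

**Lemma 5 (Optimizers).** *Consider a small position $i\le n$ with $\tau_i\ne0$. Let $s=\max(\rho_i,\tau_i)$ and $A\in\Delta_{s+1}$. There is a program $opt_A$, allowed at that position, such that $opt_A\cup\langle x\rangle$ has an answer set, and each of its optimal answer sets contains $yes$ iff $A(u,x)$ holds.*

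*Proof.* Take a machine for $A$ with an oracle in $\Sigma_s$. The relation $Sound(u,x,a)$ is then in $\Sigma_s$. It suffices to extend $Base$ so that answer sets exist and all optimal ones contain the greatest sound $a$. There are three cases.

*Case 1: $\tau_i\le\rho_i$.* Add $\mathit{filter}_{Sound}$ and $lex(a)$. The strings $a$ that occur in answer sets are exactly the sound ones.

*Case 2: $\rho_i=1$ and $\tau_i=2$.* Write $Sound$ as $\exists y\,\neg\exists v\,D(z,v)$, where $z=(x,a,y)$. Add $guess(y)$, $lex(a)$ and
$$\leftarrow_w in(\vec Z),\,bit(\vec V),\,body(D)\quad[1@(q+1)].$$
All rules are ground, and the weak constraints have type W2. For a given $a$, some $y$ has cost $0$ at level $q+1$ iff $a$ is sound. The lower levels then select the greatest such $a$.

*Case 3: $\rho_i<\tau_i=1^\#$.* Here $Sound\in\mathrm{NP^{PP}}$. By Lemma A.1, there is a GapP function $h\ge0$ such that $a$ is sound iff $h(u,x,a,y)=0$ for some $y$. Let $val(a)<2^q$ be the number with binary digits $a$, and put
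$$F=2^q\,h(u,x,a,y)-val(a).$$
We have $F\le0$ if $h=0$, and $F\ge1$ otherwise. Every pair $(a,y)$ that minimizes $F$ therefore has the greatest sound $a$.

Since $-F\in\mathrm{GapP}$, we have $-F=f-2^t$ with $f\in\#\mathrm P$ and $t$ depending only on $|u|$. Take a circuit for the verifier of $f$, with $u$ built in. Encode it as a CNF formula $G(z,v)$, where $z=(x,a,y)$ and $v$ consists of the witness bits and one bit for each gate. The gate bits are determined by the inputs, so $\#G(z)=f(u,z)$.

Add $guess(y)$ and $count(G)$. By Lemma 1, the cost at level $1$ is $2^m-f=2^m-2^t+F$. Thus the optimal answer sets are those that minimize $F$. □

In Case 3 all rules are ground, $bit$ is the only predicate with an argument, and all weights and levels equal $1$.

*Rewriting into large subprograms.* A *long* string $X$ has $2^m$ bits, where $m$ is polynomial in $|u|$. It is represented by atoms $X^b(\vec\imath)$ with $\vec\imath\in\{0,1\}^m$. It is guessed by the rules $X^b(\vec I)\leftarrow bit(\vec I),{\sim}X^{1-b}(\vec I)$.

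**Lemma 6 (Long strings).** *Let $B$ be a relation on $u$, short strings and a fixed number of long strings, decidable in time $2^{poly(|u|)}$. For a sufficiently large polynomial $m$, with surplus bits of long strings ignored, the following hold.*

1. *$B$ has a monotone test without aggregates.*
2. *$\exists Y\,B$ has a filter without aggregates, and $\exists Y\forall Z\,B$ has a filter with recursive aggregates. Here $Y$ and $Z$ are long.*

*Moreover, at a large position $i\le n$ with $\tau_i\ne0$, every relation $A(u,x)$ in $\mathrm P^{\Sigma_{\rho_i}^{\rm EXP}}$ has an optimizer.*

*Proof.* Part 1 is the usual simulation of exponential time in Datalog (Dantsin et al. 2001). Choose $m$ so that $B$ is decided in fewer than $2^m$ steps by a machine with one semi-infinite tape, whose tracks initially hold $ux,X_1,\dots,X_\ell$. The symbol of a cell includes the state when the head is there. The next symbol of a cell is then a function $\delta$ of three neighboring symbols.

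The successor relation on $m$-bit numbers is defined by the rules
$$succ(Y_1,\dots,Y_r,0,1,\dots,1,\ \,Y_1,\dots,Y_r,1,0,\dots,0)\leftarrow bit(Y_1),\dots,bit(Y_r)$$
for $0\le r<m$. Let $next$ be $succ$ together with the pair $(1\cdots1,\,0\cdots0)$.

Predicates $tr_c$ describe the first track, including the initial head position. Ground rules give the first $|ux|$ cells and the first blank, and one rule propagates blanks along $succ$. Add the rules
$$cell_{(c,b_1,\dots,b_\ell)}(\vec0,\vec I)\leftarrow tr_c(\vec I),X_1^{b_1}(\vec I),\dots,X_\ell^{b_\ell}(\vec I)$$
and
$$\begin{aligned}cell_{\delta(\sigma_1,\sigma_2,\sigma_3)}(\vec U',\vec J)\leftarrow{}&succ(\vec U,\vec U'),\,next(\vec I,\vec J),\,next(\vec J,\vec K),\\&cell_{\sigma_1}(\vec U,\vec I),\,cell_{\sigma_2}(\vec U,\vec J),\,cell_{\sigma_3}(\vec U,\vec K).\end{aligned}$$
Finally, derive $ok$ from every cell symbol that contains the accepting state. By induction on time, the least model describes exactly the computation.

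For part 2, repeat the proof of Lemma 4 with this program in place of $eval_B$ and $test_B$. In (4), the atoms $z_r^b$ become $Z^b(\vec I)$, and $bit(\vec I)$ is added to the body.

For the last assertion, note that $\rho_i\in\{1,2\}$ and $Sound\in\Sigma_{\rho_i}^{\rm EXP}$. Part 2 supplies a filter for $Sound$, so Case 1 of Lemma 5 applies. □

## 6 Complexity issues

We first study coherence and then brave reasoning. The profile and $k$ are fixed. The input is the non-ground program, and $N$ is its size. Completeness refers to polynomial-time many-one reductions.

**Lemma 7 (Local checks).** *For a small profile, all sets $M_i$ have polynomial size. Moreover, given $\Pi$ and $M_{i-1}$:*

1. *for $i\le n$, deciding whether $I$ is an answer set of $P_i'$ is in $\Delta_{\rho_i}$;*
2. *for $i=n+1$, deciding whether $P_i'$ has an answer set is in $\Delta_{\rho_{n+1}}$;*
3. *for weak constraints of rank $\tau\ne0$, $cost(I)$ is computable in polynomial time with an oracle in $\Delta_\tau$.*

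*Proof.* The heads have at most $N^{k+1}$ ground instances, which bounds the size of the $M_i$. The constraints in $\mathit{fix}$ need not be written out. They only require $I$ to agree with $M_{i-1}$ on a Herbrand base whose predicates and constants can be computed from $\Pi$.

Consider questions of the following form, for given sets $I$ and $J$.

> (∗) Does a given rule have a ground instance with a given head, in which specified body literals are true in $I$ and specified body literals are true in $J$?

For type R$j$ these questions are in $\mathcal T_j$. For R1, enumerate all instances. For the other types, guess the values of the global variables and evaluate each aggregate as follows.

- For R2, enumerate the values of the local variables.
- For R3, there are polynomially many candidate tuples. One NP query decides whether a candidate is present.
- For R4, count, for each possible first component, the tuples that pass this NP test. By fact (b) of the appendix, this takes polynomial time with a PP oracle.

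Polynomially many questions (∗) decide whether $I$ is a model. They also suffice to compute the least model of the reduct with its aggregates deleted, and to evaluate a stratified program and check its constraints. This proves part 2, and part 1 without recursive aggregates.

With recursive aggregates, quantify universally over $J\subsetneq I$ and use (∗) to check that $J$ is not a model of the reduct. If the rule type has rank $\rho$, this test is in $\Pi_\rho\subseteq\Delta_{\rho+1}=\Delta_{\rho_i}$.

For part 3, enumerate the ground instances for W1. For W2, ask one NP query for each of the polynomially many candidate triples. For W3, use fact (b) to count the violations with each weight and level. □

**Lemma 8 (One quantifier).** *Let $A(e,I)$ be in $\Delta_\rho$ and let $\Phi(e,I)$ be in the class denoted by a symbol $S$, where $I$ has length polynomial in $|e|$.*

1. *The statement "$\Box I$ with $A(e,I)$: $\Phi(e,I)$" is in $\max(\Box\Delta_\rho,\Box S)$.*
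2. *Let $s\ge\rho$, and let a non-negative integer cost of $(e,I)$ be computable in polynomial time with an oracle in $\Delta_s$. If $I$ ranges only over the cost-minimal solutions of $A$, the statement is in $\max(\Delta_{s+1},\Box S)$.*

*Proof.* By complementation, we may assume $\Box=\exists$. Part 1 holds because $A\wedge\Phi$ is in $\max(\Delta_\rho,S)$.

For part 2, suppose first that $S\le\Sigma_s$. Binary search with a $\Sigma_s$ oracle finds the least cost of a solution of $A$, or shows that there is no solution. One more query asks for a solution of that cost which satisfies $\Phi$. The statement is thus in $\Delta_{s+1}$.

Otherwise $S\ge\Pi_s$. Being a cost-minimal solution is a $\Pi_s$ property, so its conjunction with $\Phi$ is in $S$. The statement is then in $\exists S$. □

**Theorem 1 (Upper bound).** *For every profile $\pi$, coherence of programs of profile $\pi$ is in $\mathcal K(\pi)$.*

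*Proof.* (Small profiles.) Put $K_{n+1}=L_{n+1}$ and $K_i=\max(L_i,\Box_iK_{i+1})$. By Lemmas 7 and 8 and downward induction, $Coh_i\in K_i$. Since the quantifier operations are monotone, $K_1$ is the maximum in (2).

(Large profiles.) Choose $E=2^{poly(N)}$ large enough to bound the size of all ground programs and the number of sets of head instances of any small subprogram. Pad all inputs to length at least $E$.

Grounding now takes polynomial time. The argument of Lemma 7 for R1 and W1 shows that costs and $Coh_{n+1}$ are computable in polynomial time. It also shows that answer set checking at a large position $i$ is in $\Delta_{\rho_i}$.

At a small position $i$, we can list $OptAS(P_i')$ in time polynomial in $E$. Indeed, every candidate, and every subset relevant to its minimality, is $M_{i-1}$ together with a set of head instances. Hence $Coh_i$ is a conjunction or disjunction of at most $E$ computable instances of $Coh_{i+1}$, and it belongs to the same class.

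Applying Lemma 8 at the large positions, we find that the padded problem belongs to the class $K$ given by (2) for the reduced profile. This proves the theorem when $K$ is $\Sigma_j$, $\Pi_j$ or $\Delta_1$.

The remaining case is $K=\Delta_{s+1}$. Then the first large position $j$ allows weak constraints and $s=\rho_j$. After padding, $Coh_{j+1}$ is in $\Sigma_s$ if $\Box_j=\exists$, and in $\Pi_s$ if $\Box_j=\forall$. The binary search in Lemma 8 therefore decides $Coh_j$.

Apart from padding, each query of this search consists of $\Pi$, the set $M_{j-1}$ and a cost. The set $M_{j-1}$ has size polynomial in $N$ because all earlier positions are small. The cost has polynomially many bits by Observation 1. So these are queries of polynomial length to a fixed set in $\Sigma_s^{\rm EXP}$. Evaluate the quantifiers before position $j$ by enumeration, in exponential time. Lemma A.2 places the resulting computation in $\mathrm P^{\Sigma_s^{\rm EXP}}$. □

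We prove the lower bound with a parameter $x$, which is needed for brave reasoning.

**Theorem 2 (Lower bound).** *Let $\pi$ be a profile and let $A(u,x)$ be in $\mathcal K(\pi)$, with $x$ short. From $u$ one can compute in polynomial time a program of profile $\pi$, with $C^w=\emptyset$, such that adding the facts $\langle x\rangle$ to $P_1$ gives a coherent program iff $A(u,x)$ holds. If $\mathcal K(\pi)$ comes from a $\Sigma$ or $\Pi$ symbol, then $P_1$ is plain. If $\pi$ is small, all predicates have arity at most two.*

*Proof.* All subprograms that we do not specify are empty. An empty quantified subprogram has the preceding answer set as its only answer set, so its quantifier has no effect. Head predicates are always fresh, so the constraints in $\mathit{fix}$ exclude nothing.

(Small profiles.) Let $j$ attain the maximum in (2). There is a relation $B\in L_j$ such that
$$A(u,x)\iff\Box_1x_1\cdots\Box_{j-1}x_{j-1}\ B(u,x,x_1,\dots,x_{j-1}).$$
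Put $P_i=guess(x_i)$ for $i<j$. It remains to make $Coh_j$ equivalent to $B$.

1. If $j=n+1$, put $C=eval_B\cup\{\leftarrow{\sim}ok\}$.
2. If $j\le n$, $\tau_j=0$ and $\Box_j=\exists$, put $P_j=\mathit{filter}_B$.
3. If $j\le n$, $\tau_j=0$ and $\Box_j=\forall$, put $P_j=\mathit{filter}_{\neg B}$ and $C=\{\leftarrow{\sim}c\}$ for a fresh atom $c$. This constraint always fails, so $Coh_j$ holds iff the filter has no answer set.
4. If $j\le n$ and $\tau_j\ne0$, put $P_j=opt_B$ and $C=\{\leftarrow{\sim}yes\}$. Optimal answer sets exist and agree on $yes$, so this works for either quantifier.

Correctness follows from Lemmas 3–5.

(Large profiles.) If $C$ is the only large position, then $\mathcal K(\pi)=\mathrm{EXP}$. Put $C=test_A\cup\{\leftarrow{\sim}ok\}$, using Lemma 6.

Otherwise the maximum for the reduced profile is attained at a large position $j\le n$. This is because the last such position contributes at least as much as $C$. If $j$ is the first large position and $\tau_j\ne0$, use item 4 with the optimizer of Lemma 6.

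In the other cases, $\mathcal K(\pi)$ is a level of the weak exponential hierarchy. Let each large subprogram before $j$ guess a long string. By the quantifier characterization of that hierarchy, it remains to express a relation that lies in the reduced local class $L_j$ on exponentially long inputs. If $\tau_j=0$, use item 2 or 3 with the filters of Lemma 6.

Suppose that $\tau_j\ne0$, and let $s=\rho_j$. Some large quantifier precedes position $j$, and
$$\exists\Delta_{s+1}=\exists\Pi_s,\qquad\forall\Delta_{s+1}=\forall\Sigma_s.$$
It therefore suffices to express a relation $B$ of the form $\Sigma_s$ over long strings, or its negation. Let $P_j$ consist of $guess(a)$ for a single bit $a$, a filter for "$a=0$ or $B$", and the weak constraint $\leftarrow_w a^0\ [1@1]$. Optimal answer sets exist, and they contain $a^1$ iff $B$ holds. Put $C=\{\leftarrow a^0\}$ to express $B$, or $C=\{\leftarrow a^1\}$ to express $\neg B$.

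In all these constructions, $P_1$ receives weak constraints only if $j=1$ and $\tau_1\neq0$. In that case the maximum is a $\Delta$ symbol. □

Taking $x$ empty, the two bounds meet.

**Theorem 3 (First completeness result).** *For every profile $\pi$, coherence of ASP$^\omega$(Q) programs of profile $\pi$ is $\mathcal K(\pi)$-complete.*

For brave reasoning, define
$$\mathcal B(\pi)=\begin{cases}\max\big(\mathrm P^{\mathcal K(\pi)},\ \Delta_{\tau_g+1}\big)&\text{if $\pi$ is small},\\ \mathrm P^{\mathcal K(\pi)}&\text{if $\pi$ is large},\end{cases}$$
where $\mathrm P^{\Sigma_\alpha}=\Delta_{\alpha+1}$ and $\mathrm P^{\Delta_\alpha}=\Delta_\alpha$.

**Theorem 4 (Second completeness result).** *For every profile $\pi$ with $\Box_1=\exists$, brave reasoning for ASP$^\omega$(Q) programs of profile $\pi$ is $\mathcal B(\pi)$-complete.*

*Proof.* (Membership.) Consider the question whether some quantified answer set has cost at most $c$ with respect to $P_1\cup C^w$ and, optionally, contains the query atom. By Observation 1, polynomially many such questions solve the problem by binary search. Each is the coherence problem with an additional test on $M_1$ conjoined to $Coh_2$.

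For a small profile, the test is in $\Delta_{\max(\tau_1,\tau_g)}$ by Lemma 7. If $\tau_1\ne0$, then $\Sigma_{\tau_1}<L_1$. The last induction step in Theorem 1 therefore puts the question in $\max(\mathcal K(\pi),\Sigma_{\tau_g})$.

For a large profile, the test takes time polynomial in $E$ and adds polynomially many bits to each query. The proof of Theorem 1 puts the question in $\mathcal K(\pi)$.

(Hardness.) We first prove hardness for $\mathrm P^{\mathcal K(\pi)}$. If $\mathcal K(\pi)$ comes from a $\Delta$ symbol, then $\mathrm P^{\mathcal K(\pi)}=\mathcal K(\pi)$. Coherence reduces to brave reasoning by adding a fresh fact to $P_1$ and asking for it.

Otherwise, take a polynomial-time machine with an oracle in $\mathcal K(\pi)$. Its relation $Sound(u,a)$ is in $\mathcal K(\pi)$. Apply Theorem 2 to this relation, with $a$ as the parameter. Add $Base$ to the plain subprogram $P_1$, and put $C^w=lex(a)$. By splitting, the strings $a$ that occur in quantified answer sets are exactly the sound ones. The optimal quantified answer sets thus contain the true answer sequence. They contain $yes$ iff the machine accepts $u$.

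For a small profile, we also need hardness for $\Delta_{\tau_g+1}$. Take the optimizer of Lemma 5 for rule type R1, no recursion, and the weak type of $C^w$. Let $P_1$ consist of its rules and $C^w$ of its weak constraints. Facts over a fresh predicate ensure that all constants of $C^w$ occur in $P_1$. Leave the other subprograms empty and ask for $yes$. □

We now spell out some consequences. The first concerns profiles that treat all subprograms alike.

**Corollary 1 (Alternating prefixes).** *Consider $n$ alternating quantifiers, starting with $\exists$, and no recursive aggregates. Let all positions have the same rule type, and let all local and global weak constraints have the same weak type. The problems are complete for the following classes.*

| Rules | Weak constraints | Coherence, $n=1$ | Coherence, $n\ge2$ | Brave reasoning |
|---|---|---|---|---|
| R1 | W1 | $\Delta_2^p$ | $\Sigma_n^p$ | $\Delta_{n+1}^p$ |
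| R2 | W1, W2 | $\Delta_3^p$ | $\Sigma_{n+1}^p$ | $\Delta_{n+2}^p$ |
| R3 | W1, W2 | $\Delta_4^p$ | $\Sigma_{n+2}^p$ | $\Delta_{n+3}^p$ |
| R1–R3 | W3 | $\Delta_2^{\rm PP}$ | $\Sigma_n^{\rm PP}$ | $\Delta_{n+1}^{\rm PP}$ |
| R4 | W1–W3 | $\Delta_3^{\rm PP}$ | $\Sigma_{n+1}^{\rm PP}$ | $\Delta_{n+2}^{\rm PP}$ |
| R5 | W1–W3 | $\mathrm{P^{NEXP}}$ | $\Sigma_n^{\rm EXP}$ | $\mathrm P^{\Sigma_n^{\rm EXP}}$ |

*For prefixes starting with $\forall$, replace $\Sigma$ by $\Pi$ in the coherence columns. The upper bounds also hold for non-alternating prefixes.*

*Proof.* Let $s$ be the common value of $\max(\rho_i,\tau_i)$, taken in the reduced profile for R5. In (2), position $1$ contributes $\Delta_{s+1}$. A position $2\le i\le n$ contributes $\Sigma_{s+i-1}$, and $C$ contributes at most $\Sigma_{s+n-1}$. Removing alternations cannot increase these contributions. Apply Theorems 3 and 4. □

The second row shows that, for $n\ge2$, the upper bound of Mazzotta et al. holds for a class of programs whose groundings can be exponential, and that it is attained there.

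The next result shows that a weak constraint with a long tuple absorbs all later quantifiers.

**Corollary 2 (Absorption of quantifiers).** *Let all rule types be among R1–R3, with or without recursive aggregates.*

1. *If $j\le n$ is the last position of weak type W3, coherence is complete for $\Box_1\cdots\Box_{j-1}\Delta_2^{\rm PP}$. This class does not depend on $\Box_j,\dots,\Box_n$.*
2. *If $\Box_1=\exists$, $C^w$ has type W3 and no $P_i$ has weak type W3, brave reasoning is $\mathrm{P^{NP^{PP}}}$-complete for every $n$.*

*Both lower bounds hold with ground rules, predicates of arity at most one, and all weights and levels equal to $1$. With arity two, they hold with a single weak constraint.*

*Proof.* Positions whose weak type is not W3, and the position of $C$, contribute symbols of finite rank. These lie below $\Delta_1^{\rm PP}$. A position of type W3 has local class $\Delta_2^{\rm PP}$. Since $S\le\Box S$, the last such position contributes the most. Now apply Theorems 3 and 4. The hard instances come from Case 3 of Lemma 5, where (3) may be used in place of $count(G)$. □

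For ground alternating programs with only global weak constraints, Mazzotta et al. showed that equal weights on one level lower brave reasoning from $\Delta_{n+1}^p$ to $\Theta_{n+1}^p$. In the setting of Corollary 2, the same restriction leaves the complexity unchanged.

Finally, the classification bears on their translation into plain ASP(Q), which uses up to $n+1$ quantifiers.

**Corollary 3 (Eliminating weak constraints).**

1. *For fixed $n\ge2$, every program with $n$ quantifiers and no recursive aggregates can be translated in polynomial time into an equi-coherent plain program with $n$ quantifiers and no aggregates. The translation does not preserve arities.*
2. *Unless the PH collapses, there is no polynomial-time equi-coherent translation of one-quantifier programs of arity one into plain programs with a fixed number of quantifiers and rule types among R1–R3.*

*Proof.* For part 1, Corollary 1 puts coherence in $\Sigma_n^{\rm EXP}$ or $\Pi_n^{\rm EXP}$, according to the first quantifier. Apply Theorem 2 to the alternating profile whose positions are all large, with weak type W0 and no recursion. That construction uses no aggregates.

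A translation as in part 2 would put $\Delta_2^{\rm PP}$ inside a fixed level of the PH, by Corollary 2 and Theorem 1. By Toda's theorem, that level would contain the whole PH. □

## 7 Related Work

The closest results are those of Mazzotta et al. (2024) and Cuteri et al. (2026). The former extend the analysis of weak constraints by Buccafurri et al. (2000) and of ASP(Q) by Amendola et al. (2019). They also observe that a weak constraint lets a quantifier simulate its dual, an idea we use at the end of the proof of Theorem 2. The latter show that, with two quantifiers, coherence is complete for $\Sigma_2^p$ or $\Pi_2^p$ and brave reasoning is $\Delta_3^p$-complete. In our terms, these results on quantified programs concern types R1 and W1.

The combined complexity of single non-ground programs is surveyed by Dantsin et al. (2001), and saturation at the exponential level goes back to Eiter et al. (1997). Eiter et al. (2007) studied bounded arities and showed, among other things, that answer set existence for normal programs is then $\Sigma_2^p$-complete. They also give bounds within the PH for programs with weak constraints. In our classification that is the behavior of type W2, while type W3 admits no such bound unless the PH collapses. Eiter et al. (2025) study non-ground programs in the related setting of epistemic logic programming.

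Several of our tools are known. The hardness of evaluating a long rule body is due to Chandra and Merlin (1977), and Bichler et al. (2016) developed it into an ASP modeling technique. Counting the answers of acyclic queries with projection, such as the body of (3), is #P-hard by a result of Pichler and Skritek (2013). The lexicographic encoding of oracle answers is Krentel's. Lemma A.1 is a form of a theorem of Torán (1991), whose connection with maximum model counting is discussed by Monniaux (2022). Lemma A.2 is the census argument of Hemachandra (1989). Our contribution is the classification of quantified non-ground programs in Theorems 3 and 4, together with its consequences.

## 8 Conclusion

We determined the exact complexity of coherence and brave reasoning for every profile of non-ground ASP$^\omega$(Q) programs. Each subprogram contributes a local class, the quantifiers in front of it are applied to that class, and the largest contribution gives the complexity of coherence. When heads and aggregate tuples are bounded, a weak constraint with a long tuple makes all later quantifiers irrelevant to the complexity. When some heads are unbounded, only the quantifiers of those subprograms matter.

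The classification does not cover disjunctive heads, arithmetic or function symbols, which lie outside the language considered. Extending it to these constructs, and to equal weights on one level for types W1 and W2, is left for future work.

## Appendix A Preliminaries on complexity classes

The quantifier equations of Section 3 are the standard characterization of the PH (Stockmeyer 1976; Wrathall 1976), and they hold relative to every oracle. All classes $\Delta_\alpha,\Sigma_\alpha,\Pi_\alpha$ are closed under many-one reductions and under conjunctions and disjunctions of polynomially many instances.

The class $\Sigma_j^{\rm EXP}$ of the weak exponential hierarchy consists of the languages that are in $\Sigma_j^p$ after padding inputs to length $2^{poly(N)}$. Equivalently, they are defined by $j$ alternating quantifiers over exponentially long strings, starting with $\exists$, followed by an exponential-time test. Thus $\Sigma_1^{\rm EXP}=\mathrm{NEXP}$. The class $\Pi_j^{\rm EXP}$ consists of the complements.

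A #P function counts the strings of a given polynomial length that satisfy a polynomial-time relation. A GapP function is a difference of two #P functions. Oracles for PP and for #P are polynomial-time equivalent. We use the following facts.

(a) $\mathrm{PH}\subseteq\mathrm{P^{PP}}$ (Toda 1991).

(b) The number of strings of a given polynomial length that satisfy an NP relation is computable in polynomial time with a #P oracle (Toda and Watanabe 1992).

(c) GapP contains the polynomial-time integer functions. It is closed under polynomial-time substitution of arguments, differences, products and sums of polynomially many terms (Fenner et al. 1994). Every GapP function has the form $f-2^t$, with $f\in\#\mathrm P$ and $t$ polynomial in the input length. Indeed, if $f_2$ counts strings of length $t$, then $f_1-f_2=\big(f_1+(2^t-f_2)\big)-2^t$.

**Lemma A.1 (Zero certificates).** *For every $A\in\mathrm{NP^{PP}}$ there are a GapP function $h\ge0$ and a polynomial $p$ such that $e\in A$ iff $h(e,y)=0$ for some $y$ of length $p(|e|)$.*

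*Proof.* Take a clocked nondeterministic machine for $A$ that asks exactly $q$ queries to a #P function $\varphi$. Let $y$ list its nondeterministic choices and claimed answers $d_1,\dots,d_q$. Simulating the machine with these data yields queries $e_1,\dots,e_q$. Put
$$h(e,y)=\varepsilon+\sum_{r=1}^q\big(\varphi(e_r)-d_r\big)^2,$$
where $\varepsilon$ is $0$ if the simulation accepts and $1$ otherwise. By (c), $h$ is in GapP. It vanishes exactly when all claimed answers are correct and the run accepts. □

**Lemma A.2 (Short queries).** *Suppose that a deterministic exponential-time machine decides $A$ with an oracle $O\in\Sigma_j^{\rm EXP}$, and that its queries have length at most a polynomial $p(N)$. Then $A\in\mathrm P^{\Sigma_j^{\rm EXP}}$.*

*Proof.* Given $1^N$ and a number $\nu$ in binary, the statement "$O$ has at least $\nu$ members of length at most $p(N)$" is in $\Sigma_j^{\rm EXP}$. To see this, guess a list of $\nu$ distinct strings and verify them all. After padding, the verification is a conjunction of polynomially many $\Sigma_j^p$ statements.

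Binary search finds the exact number $\nu$ of such members with polynomially many queries. One more query asks whether there is a list of $\nu$ distinct members of $O$, each of length at most $p(N)$, such that the machine accepts with this list as its oracle. This query is also in $\Sigma_j^{\rm EXP}$. Any such list contains all members of $O$ of length at most $p(N)$, so the query decides $A$. □
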